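# Support conditions for the convergence of the Gibbs sampler in every, and in almost every, coordinate frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Smith proved that the Gibbs sampler converges when the target density $\pi$ on $\mathbb R^n$ is lower semicontinuous at 0, has locally bounded marginals and is positive on a connected set. We give conditions which apply to arbitrary Lebesgue densities, convergence being from every point at which the first sweep is defined. The sampler converges for every rotation of the axes if the density points of $\{\pi>0\}$ form a connected set in the density topology. For almost every rotation, convergence depends on the target only through its closed support, and it holds whenever the density points of the support form a path-connected set. For fully supported targets in the plane, the sets of rotations on which convergence can fail are exactly the subsets of null $F_\sigma$ sets.

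Markov chain Monte Carlo \* Gibbs sampler \* ergodicity \* density topology \* random rotation \* support

## 1. Introduction

The Gibbs sampler simulates from a density $\pi$ on $\mathbb R^n$ by redrawing blocks of coordinates, in turn, from their conditional distributions. Because its moves are parallel to the blocks, it can be trapped in part of the set $D=\{\pi>0\}$. Roberts and Smith (1994, Theorem 2) showed that this does not happen if $\pi$ is lower semicontinuous (l.s.c.) at 0, the marginals $\int\pi(x)\,dx_i$ are locally bounded, and $D$ is connected. The first condition forces $D$ to be open, and their argument proceeds through boxes contained in $D$.

Further connectedness conditions were given by Hobert, Robert and Goutis (1997). In a fixed coordinate system there is now an exact criterion, namely that the intersection of the completed conditioning $\sigma$-fields be trivial; see Berti, Pratelli and Rigo (2008, 2010) and Diaconis, Khare and Saloff-Coste (2010). For two blocks, Berti et al. (2008) verify it when $D$ is open and connected, convex, or suitably assembled from product sets. Peters (2015) treats the related intersection property of conditional independence for continuous densities, and Forré (2026) gives a direct treatment of strictly positive densities.

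For an irregular density, however, the exact criterion leaves one to rule out all measurable traps, and the shape of the support appears to be of no help. Berti et al. (2008, Example 3.17) exhibit a target whose support is a square and whose Gibbs sampler does not converge. We show that such failures are confined to a null set of coordinate systems.

Let $\pi$ be any density on $\mathbb R^n$, $n\ge2$, with closed support $S$, and fix any blocking. Convergence means convergence in total variation, together with the strong law, from every point at which the first sweep is defined. We prove the following.

* The sampler converges for **every** rotation of the axes if the Lebesgue density points of $D$ form a connected set in the density topology. Ordinary connectedness suffices when there are two blocks and one is scalar, and for no other blocking (Theorem 2 and Example 1). This strictly extends the theorem of Roberts and Smith, and covers some targets with nowhere dense support.
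* For **almost every** rotation, two densities with the same support have samplers which either both converge or both fail to converge (Theorem 3).
* For almost every rotation the sampler converges if the density points of $S$ form a path-connected set (Theorem 4). This covers every density whose support is convex, or is the whole space.
* The exceptional rotations in the last result form a null $F_\sigma$ set. In the plane, any such set lies in the exceptional set of some fully supported target (Theorem 5).

Section 2 describes the algorithm and the idea of the proofs, and Section 3 sets up the formal framework. Sections 4 and 5 treat every and almost every rotation, respectively. Section 6 studies the exceptional rotations, and Section 7 gives examples which delimit the hypotheses.

## 2. Informal description

### 2.1. The Gibbs sampler in a frame

A *blocking* is a decomposition $\mathbb R^n=V_1\oplus\cdots\oplus V_k$, $k\ge2$, into coordinate subspaces of dimensions $n(i)\ge1$. A *frame* is a rotation $R\in SO(n)$. Put

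$$m_i(x)=\int_{V_i}\pi(x+Rv)\,dv .$$

The $i$th step moves from $x$ to $x+Rv$, where $v\in V_i$ has density $\pi(x+Rv)/m_i(x)$. It is defined when $0<m_i(x)<\infty$. A sweep consists of steps $1,\dots,k$, and $X^t$ is the state after $t$ sweeps. This is the usual Gibbs sampler in the coordinates $R^{-1}x$. The frame is chosen once and then kept fixed, in contrast to hit-and-run algorithms, which draw a new direction at each step.

### 2.2. The effect of rotating the axes

The example of Berti et al. mentioned above is as follows. Split $(0,1)$ into Borel sets $I$ and $J$, each meeting every subinterval in positive measure, and let $\pi$ be uniform on $(I\times I)\cup(J\times J)$. In the standard frame the chain cannot pass from one product to the other.

Two facts prevent this from happening in many frames. First, any $D$ is covered, up to a null set, by countably many sets which no trap can split, and these sets can be chosen independently of the frame. Secondly, the amount of such a set that is visible from a point $z$ varies continuously with $z$ after averaging over frames. A continuous function which vanishes $\pi$-almost everywhere vanishes on $S$, and this lets us replace $D$ by $S$. Averaging over directions is familiar from the projection theorems of Marstrand (1954), although we shall not need those results.

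## 3. Mathematical framework

Throughout, $\pi:\mathbb R^n\to[0,\infty)$ is a Borel probability density, and the same letter denotes its distribution. We write $|E|$ for Lebesgue measure, $B(x,r)$ for open balls and $\sigma$ for the Haar probability measure on $SO(n)$. The set of *density points* of a measurable set $E$ is

$$E^*=\{x:\ |E\cap B(x,r)|/|B(x,r)|\to1\text{ as }r\to0\}.$$

It is a Borel set which differs from $E$ by a null set, and it is unchanged if balls are replaced by centred cubes. The *support* of $E$ is the closed set of points all of whose neighbourhoods meet $E$ in positive measure. Both $D$ and $S$ have support $S$. A set $P$ *carries* $\pi$ if $|D\setminus P|=0$.

Call $x$ *admissible* if the first sweep from $x$ is defined with probability one. We say that the sampler *converges* if, from every admissible starting point,

(i) the law of $X^t$ tends to $\pi$ in total variation;

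(ii) $t^{-1}\{f(X^1)+\cdots+f(X^t)\}\to\int f\,d\pi$ almost surely, for each $\pi$-integrable $f$.

If $0<m_i<\infty$ on $D$ for all $i$, every point of $D$ is admissible. This is the case under the conditions of Roberts and Smith.

For Borel sets $A$ and $F$, define

$$g_{F,i}(z,R)=\int_{V_i}1_F(z+Rv)\,dv,\qquad \langle A,F\rangle_{i,R}=\int_A g_{F,i}(z,R)\,dz .$$

By Fubini's theorem, $\langle A,F\rangle_{i,R}$ is symmetric in $A$ and $F$, countably subadditive in each, and unaffected by null sets. Also, for each $i$ and $R$,

$$g_{F,i}(z,R)>0\quad\text{for almost every }z\in F. \tag{1}$$

We call $A$ and $F$ *linked* in the frame $R$ if $\langle A,F\rangle_{i,R}>0$ for some $i$.

Let $E$ be a Borel set of positive measure. A Borel subset $A$ is *invariant* in $E$ if it is not linked to $E\setminus A$. Equivalently, for each $i$ there is a Borel set $U_i$, which is a union of translates of $RV_i$, such that

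$$A=E\cap U_i\quad\text{up to a null set.} \tag{2}$$

Indeed, if $A$ is invariant then (1) shows that $U_i=\{z:g_{A,i}(z,R)>0\}$ will do. Conversely, $\langle U_i,U_i^c\rangle_{i,R}=0$ for any union of translates $U_i$. We call $E$ *irreducible* in the frame $R$ if every invariant $A$ has $|A|=0$ or $|E\setminus A|=0$.

The following is the known exact criterion cited in Section 1. We include a proof in order to cover all admissible points.

**Theorem 1.** *In any frame, $\pi$-almost every point is admissible, and the sampler converges if and only if $D$ is irreducible.*

**Proof.** We have $0<m_i<\infty$ $\pi$-almost everywhere. The $i$th step preserves $\pi$ and acts on $L^2(\pi)$ as an orthogonal projection $\Pi_i$, the conditional expectation given the translate $x+RV_i$. Thus almost every point is admissible, and all steps are almost surely defined if the initial law is absolutely continuous with respect to $\pi$.

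From an admissible point, $X^1$ has a Lebesgue density. It is a product of $k$ conditional densities, the last of which vanishes outside $D$. Hence $X^1$ has a density $h$ with respect to $\pi$, and $X^{t+1}$ has density $(\Pi_k\cdots\Pi_1)^th$.

Suppose that $D$ is irreducible. If $f$ is fixed by every $\Pi_i$, then each set $D\cap\{f>c\}$ satisfies (2), so $f$ is constant. By Halperin (1962), the powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. Therefore $(\Pi_k\cdots\Pi_1)^tf\to\int f\,d\pi$ in $L^2(\pi)$. The operators are $L^1(\pi)$ contractions, so this extends to $L^1(\pi)$, proving (i). It also shows that the stationary chain is ergodic. The law of $(X^1,X^2,\dots)$ is absolutely continuous with respect to the stationary law, so Birkhoff's theorem gives (ii).

Conversely, if $A$ is invariant in $D$ and $0<\pi(A)<1$, then $\Pi_i1_A=1_A$ for all $i$. From almost every point of $A$ the chain remains in $A$, and both (i) and (ii) fail. □

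## 4. Convergence conditions in every frame

Fix a Borel set $E$ of positive measure, and let $Q(x,s)=x+R[-s/2,s/2]^n$. For an invariant subset $A$ of $E$, put

$$a(x,s)=s^{-n}|A\cap Q(x,s)|,\qquad \delta(x,s)=s^{-n}|Q(x,s)\setminus E| .$$

Our first lemma says that a cube which is nearly filled by $E$ cannot be split evenly. Isoperimetric inequalities of this kind in cubes are used by Laddha and Vempala (2023) to bound mixing times on convex bodies.

**Lemma 1.** $a(x,s)\{1-a(x,s)\}\le k\,\delta(x,s)$.

**Proof.** The uniform distribution on $Q(x,s)$ is a product measure over the $k$ blocks of the frame. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th block. Take $f=1_A$ and $f_i=1_{U_i}$. By (2), these agree almost everywhere on $E$. □

We next construct the sets which take the place of open boxes. In a fixed frame, countability of the ergodic classes is known (Berti et al., 2008, Theorem 3.10, for two blocks; see also Berti et al., 2010). What we need is a single countable family which serves for all frames.

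**Lemma 2.** *There is a countable family of bounded Borel subsets of $E^*$ of positive measure, called the cores of $E$, which depends only on $E$ modulo null sets and has the following properties.*

(i) *Each $x\in E^*$ belongs to a core $C$ with $x\in C^*$.*

(ii) *For any frame, any blocking and any invariant $A$, each core is contained in $A^*$ or in $(E\setminus A)^*$.*

**Proof.** Put $\eta=1/(8n\,|B(0,\sqrt n)|)$ and, for integers $m\ge1$,

$$E_m=\{x\in E^*:\ |B(x,r)\setminus E|\le\eta|B(x,r)|\text{ for all }0<r\le1/m\}.$$

This set is relatively closed in $E^*$. The cores are those sets $E_m\cap B(q,1/(4mn))$, with $q\in\mathbb Q^n$, which have positive measure.

(i) Given $x\in E^*$, choose $m$ so that $|B(x,r)\setminus E|\le2^{-n}\eta|B(x,r)|$ for all $r\le2/m$. Then $x\in E_m$.

Let $r\le1/m$ and $y\in(B(x,r)\cap E^*)\setminus E_m$. For some $t\le1/m$ we have $|B(y,t)\setminus E|>\eta|B(y,t)|$. Necessarily $t<r$, since otherwise $B(y,t)\subset B(x,2t)$, contradicting the choice of $m$. Thus the Hardy–Littlewood maximal function of $1_{B(x,2r)\setminus E}$ exceeds $\eta$ at $y$. By the weak type $(1,1)$ inequality, the set of such $y$ has measure at most a constant times $\eta^{-1}|B(x,2r)\setminus E|$, which is $o(r^n)$.

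Since also $|B(x,r)\setminus E^*|=o(r^n)$, we obtain $x\in E_m^*$. Now take $q$ close to $x$.

(ii) Let $C$ be a core formed from $E_m$, and put $s_m=1/(m\sqrt n)$. For $x\in C$ and $s\le s_m$, the inclusion $Q(x,s)\subset B(x,s\sqrt n)$ gives $k\delta(x,s)\le1/8$. By Lemma 1,

$$a(x,s)\notin[1/4,\,3/4].$$

For $x,y\in C$, comparison of the two cubes gives

$$|a(x,s_m)-a(y,s_m)|\le\sqrt n\,\|x-y\|/s_m<1/2 .$$

Moreover, $a(x,s)$ is continuous in $s$. Hence either $a(x,s)>3/4$ for all $x\in C$ and $s\le s_m$, or $a(x,s)<1/4$ for all such $x$ and $s$. Since $\delta(x,s)\to0$ as $s\to0$, Lemma 1 shows that $a(x,s)\to1$ in the first case and $a(x,s)\to0$ in the second. These give $C\subset A^*$ and $C\subset(E\setminus A)^*$, respectively. □

In particular, every invariant $A$ yields a disjoint union

$$E^*=A^*\cup(E\setminus A)^*. \tag{3}$$

Let $\Gamma_R(E)$ be the graph whose vertices are the cores of $E$, two cores being joined if they are linked in the frame $R$.

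**Lemma 3.** *$E$ is irreducible in the frame $R$ if and only if $\Gamma_R(E)$ is connected. The frames in which two given cores lie in the same component form an open set. Consequently, the frames in which $E$ is irreducible form a $G_\delta$ set.*

**Proof.** Suppose that $A$ is invariant and that $A$ and $E\setminus A$ both have positive measure. By Lemma 2, the cores fall into two non-empty families, those in $A^*$ and those in $(E\setminus A)^*$. There are no links between the families.

Conversely, suppose that the graph is disconnected. Let $A$ be the union of the cores in one component and $F$ the union of the others. Then $A\cup F=E^*$, and $A$ and $F$ are not linked. By (1), $A\cap F$ is null. Thus $A\cap E$ is invariant, and both it and its complement in $E$ have positive measure.

Finally, for cores $C$ and $C'$,

$$\langle C,C'\rangle_{i,R}=\int_{V_i}|C\cap(C'-Rv)|\,dv .$$

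The function $y\mapsto|C\cap(C'-y)|$ is continuous with compact support, so this integral is continuous in $R$. The presence of any given finite chain of links is therefore an open condition on $R$. □

A measurable set $G$ is open in the *density topology*, or *d-open*, if $G\subset G^*$. A set is *d-connected* if it is connected in this topology. Every set of the form $A^*$ is d-open. The next lemma implies the known fact that connected open sets are d-connected (Goffman and Waterman, 1961).

**Lemma 4.** *Let $O\subset\mathbb R^m$ be open and connected, and let $T$ be measurable with $|O\cap T|>0$ and $|O\setminus T|>0$. Then some point of $O$ lies in neither $T^*$ nor $(T^c)^*$.*

**Proof.** Join a point of $O\cap T^*$ to a point of $O\cap(T^c)^*$ by a path in $O$. Sliding a small ball along the path, we find an arbitrarily small ball, with closure in $O$, of which $T$ occupies exactly half. Repeating the argument inside this ball gives balls $B(x_j,r_j)$ of this kind, with nested closures and $r_j\to0$. If $x$ is the common point of the closures, then $T$ and $T^c$ each occupy a proportion at least $2^{-m-1}$ of $B(x,2r_j)$, for every $j$. □

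**Theorem 2.** *Let $\pi$ be any density, and suppose that it is carried by a set $P\subset D^*$. The sampler converges in every frame if either*

(a) *$P$ is d-connected; or*

(b) *$P$ is connected, $k=2$, and one of the blocks is scalar.*

**Proof.** By Theorem 1, it is enough to exclude an invariant subset $A$ of $D$ with $|A|>0$ and $|D\setminus A|>0$. For such an $A$, (3) shows that the disjoint d-open sets $A^*$ and $(D\setminus A)^*$ cover $P$. Both meet $P$, since $P$ carries $\pi$. This is impossible under (a).

Under (b), suppose that $n(2)=1$, and let the unit vector $u$ span $RV_2$. The set $U_1$ in (2) has the form $\{x:x\cdot u\in T\}$, with $T\subset\mathbb R$ Borel. Computing densities with the cubes $Q(x,s)$, we see that $x\in A^*$ implies $x\cdot u\in T^*$, and that $x\in(D\setminus A)^*$ implies $x\cdot u\in(T^c)^*$.

The interval $I=\{x\cdot u:x\in P\}$ is therefore contained in $T^*\cup(T^c)^*$. Since $P\cap U_1$ and $P\setminus U_1$ have positive measure, so do $I\cap T$ and $I\setminus T$. This contradicts Lemma 4, applied to the interior of $I$. □

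We give two concrete cases of (a). A set of finite perimeter is *indecomposable* if it cannot be partitioned into two sets of positive measure whose perimeters add up to its own (Ambrosio et al., 2001).

**Corollary 1.** *The sampler converges in every frame if $D$ differs by a null set from a connected open set, or from an indecomposable set of finite perimeter.*

**Proof.** In the first case take $P$ to be the open set. For the second, let $\partial^eF$ be the complement of $F^*\cup(F^c)^*$. We use Federer's theorems (see Evans and Gariepy, 1992, Chapter 5): the perimeter of $F$, finite or not, equals $\mathcal H^{n-1}(\partial^eF)$, and when it is finite $F$ has density $1/2$ at $\mathcal H^{n-1}$-almost every point of $\partial^eF$.

Suppose that $D^*$ is the disjoint union of non-empty d-open sets $G$ and $H$. A point of $\partial^eG$ lies in neither $G$ nor $H$, so it is not in $D^*$. Nor is it in $(D^c)^*$. Hence $\partial^eG\subset\partial^eD$, and likewise for $H$, so both sets have finite perimeter. A point at which $G$ and $H$ both have density $1/2$ belongs to $D^*$, and therefore $\mathcal H^{n-1}(\partial^eG\cap\partial^eH)=0$.

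The perimeters of $G$ and $H$ thus sum to at most that of $D$. The reverse inequality always holds, so $D$ is decomposable, a contradiction. We may therefore take $P=D^*$. □

The first case contains Theorem 2 of Roberts and Smith; for two blocks its irreducibility assertion is Example 3.11 of Berti et al. (2008). The second case applies to sets without interior. Remove from a closed ball a sequence of open balls with dense centres and with $\sum r_j^{n-1}$ small. What remains is closed and nowhere dense, with positive measure and finite perimeter. By the decomposition theorem of Ambrosio et al. (2001), it has an indecomposable subset of positive measure. Corollary 1 applies to every density whose positivity set is this subset, although no version of such a density is l.s.c. at 0.

## 5. Convergence conditions in almost every frame

Call a bounded Borel function $\Phi:\mathbb R^n\times SO(n)\to[0,\infty)$ *mean continuous* if $z\mapsto\Phi(z,\cdot)$ is continuous from $\mathbb R^n$ to $L^1(\sigma)$. A product of two mean continuous functions is mean continuous. Such functions allow us to pass between sets with the same support, even when the sets are disjoint.

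**Lemma 5.** *Let the Borel sets $E$ and $E'$ have the same support, and let $\Phi$ be mean continuous. Then, for $\sigma$-almost every $R$,*

$$\int_E\Phi(z,R)\,dz>0\iff\int_{E'}\Phi(z,R)\,dz>0 .$$

**Proof.** Let $\Theta$ be the Borel set of frames for which the first integral vanishes. The function $z\mapsto\int_\Theta\Phi(z,R)\,\sigma(dR)$ is continuous, and by Fubini's theorem it vanishes almost everywhere on $E$. It therefore vanishes on the common support, which contains almost all of $E'$. By Fubini's theorem again, the second integral vanishes for almost every $R\in\Theta$. Now interchange $E$ and $E'$. □

A *route* of length $m\ge1$ is a list $p=(i_1,F_1;\dots;i_m,F_m)$ of block indices and bounded Borel sets. The volume of the paths from $z$ which follow this route is

$$\Phi_p(z,R)=\int_{V_{i_1}\times\cdots\times V_{i_m}}\ \prod_{l=1}^m1_{F_l}\big(z+R(v_1+\cdots+v_l)\big)\,dv_1\cdots dv_m .$$

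For $m=1$ this is $g_{F_1,i_1}$. For $m>1$, let $p'$ be $p$ with its first pair deleted. Then

$$\Phi_p(z,R)=\int_{V_{i_1}}1_{F_1}(z+Rv)\,\Phi_{p'}(z+Rv,R)\,dv, \tag{4}$$

and a change of variables gives, for every Borel set $A$,

$$\int_A\Phi_p(z,R)\,dz=\int_{F_1}g_{A,i_1}(z,R)\,\Phi_{p'}(z,R)\,dz . \tag{5}$$

**Lemma 6.** *Every $\Phi_p$ is mean continuous.*

**Proof.** Boundedness follows from (4) by induction. Let $z$ and $z'$ range over a fixed ball. The integrands defining $\Phi_p(z,R)$ and $\Phi_p(z',R)$ then vanish unless $(v_1,\dots,v_m)$ lies in a bounded set $\mathcal V$ which does not depend on $R$.

Let $\mu_l$ be the image of the product of $\sigma$ and Lebesgue measure on $\mathcal V$ under

$$(R,v_1,\dots,v_m)\mapsto R(v_1+\cdots+v_l).$$

The sum $v_1+\cdots+v_l$ is absolutely continuously distributed on the non-zero subspace $V_{i_1}+\cdots+V_{i_l}$. Its length is therefore absolutely continuously distributed on $(0,\infty)$, and the rotation makes its direction uniform. Thus $\mu_l$ is a finite, absolutely continuous measure on $\mathbb R^n$.

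Comparing the products factor by factor,

$$\int|\Phi_p(z,R)-\Phi_p(z',R)|\,\sigma(dR)\le\sum_{l=1}^m\int|1_{F_l}(z+y)-1_{F_l}(z'+y)|\,\mu_l(dy).$$

As $z'\to z$, each integrand on the right is bounded by one and tends to zero in Lebesgue $L^1$. By absolute continuity, the right side tends to zero. □

**Theorem 3.** *Let $\pi$ and $\pi'$ be any two densities with the same support. For $\sigma$-almost every frame, the sampler for $\pi$ converges if and only if the sampler for $\pi'$ converges.*

**Proof.** We prove that two Borel sets $E$ and $E'$ of positive measure, with the same support, are irreducible in the same frames, apart from a null set of frames. Replacing them by $E^*$ and $E'^*$, we may assume that each is the union of its cores.

There are countably many routes whose sets are cores of $E$ or of $E'$. By Lemma 6, after discarding a null set of frames, the equivalence in Lemma 5 holds for all the corresponding functions $\Phi_p$ and all products of two of them. Fix a remaining frame and suppress it in the notation. By symmetry, it is enough to assume that $E'$ is irreducible and to prove that $\Gamma_R(E)$ is connected.

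For each core $C$ of $E$, (1) gives $\int_Eg_{C,1}>0$, and hence

$$\int_{E'}g_{C,1}(z)\,dz>0 . \tag{6}$$

Fix a core $C_0$ of $E$. Let $\mathcal P$ consist of the routes whose last set is $C_0$ and whose other sets, if any, are cores of $E'$. Put

$$W=\{z\in\mathbb R^n:\ \Phi_p(z)>0\text{ for some }p\in\mathcal P\}.$$

The set $W\cap E'$ is a countable union of sets $F\cap\{\Phi_p>0\}$, with $F$ a core of $E'$ and $p\in\mathcal P$. Prefixing $(i,F)$ to $p$ and using (4), we see that

$$g_{W\cap E',i}(z)>0\quad\text{implies}\quad z\in W. \tag{7}$$

In particular, $W\cap E'$ is invariant in $E'$. It has positive measure, by (6) with $C=C_0$. Irreducibility now gives $|E'\setminus W|=0$.

By (6), every core $C$ of $E$ is therefore linked to $W\cap E'$. By (7) it meets $W$ in positive measure, so

$$\int_C\Phi_p(z)\,dz>0\quad\text{for some }p\in\mathcal P. \tag{8}$$

We show, by induction on the length $m$ of $p$, that a core of $E$ satisfying (8) lies in the component of $C_0$. If $m=1$, then (8) says that $C$ and $C_0$ are linked. If $m>1$, then $F_1\subset E'$, and (5) gives

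$$\int_{E'}g_{C,i_1}\Phi_{p'}>0 .$$

By our choice of frame, the same integral over $E$ is positive. So, therefore, is the integral over some core $C'$ of $E$. This core is linked to $C$ and satisfies (8) with the shorter route $p'\in\mathcal P$. The induction is complete, and Lemma 3 and Theorem 1 give the result. □

To obtain a connectedness condition, we need to join cores along a path of density points. For each $x\in E^*$, fix a core $C(x)$ with $x\in C(x)\cap C(x)^*$, as in Lemma 2(i).

**Lemma 7.** *If $P\subset E^*$ is path-connected, then for $\sigma$-almost every $R$ the cores $C(x)$, $x\in P$, all lie in one component of $\Gamma_R(E)$.*

**Proof.** For $x,y\in E^*$, write $x\approx y$ if $C(x)$ and $C(y)$ lie in the same component for almost every $R$. This is an equivalence relation with countably many classes. We claim that each class is relatively closed in $E^*$.

Let $y_j\to x\in E^*$, with $y_j\approx y_1$ for all $j$. Choose $r_j\to0$ with $r_j>\|y_j-x\|$, and let $\Theta_j$ be the set of frames in which $C(y_j)$ and $C(x)$ are not linked. Take three independent random variables:

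* $Z$, uniform on $C(y_j)\cap B(x,r_j)$, which has positive measure;
* $Y$, uniform on $\{v\in V_1:r_j\le\|v\|\le2r_j\}$;
* $R$, with law $\sigma$.

On the event $R\in\Theta_j$ we have $Z+RY\notin C(x)$ almost surely. Given $Z$, the point $Z+RY$ lies in $B(x,3r_j)$ and has a Lebesgue density bounded by $cr_j^{-n}$, where $c$ depends only on $n$ and $n(1)$. Hence

$$\sigma(\Theta_j)\le c\,r_j^{-n}\,|B(x,3r_j)\setminus C(x)|\to0 .$$

The set of frames in which $C(x)$ and $C(y_1)$ lie in different components is contained in each $\Theta_j$, up to a null set. It is therefore null, which proves the claim.

By a theorem of Sierpiński (1918), $[0,1]$ cannot be partitioned into countably many non-empty closed sets, unless there is only one. Taking preimages of the classes, we see that every path in $P$ stays in one class. Thus $P$ lies in one class. Since there are only countably many cores, a single null set of frames serves for all of them. □

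**Theorem 4.** *Let $\pi$ be any density, with support $S$. If $\pi$ is carried by a path-connected subset of $S^*$, and in particular if $S^*$ is path-connected, then the sampler converges in $\sigma$-almost every frame. The frames in which it fails to converge form a null $F_\sigma$ set.*

**Proof.** Note first that $S^*$ always carries $\pi$. Let $P$ be the path-connected set in the statement, and apply Lemma 7 with $E=S$.

By (1) and Lemmas 5 and 6, for almost every frame every core $C$ of $S$ satisfies $\int_Dg_{C,1}>0$. The countably many cores $C(x)$, $x\in P$, cover almost all of $D$, so $C$ is linked to one of them. It follows that $\Gamma_R(S)$ is connected, and hence that $S$ is irreducible, for almost every $R$.

The sets $S$ and $D$ have the same support. By the statement established in the proof of Theorem 3, $D$ is irreducible for almost every $R$. Theorem 1 and the last part of Lemma 3 complete the proof. □

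There are finitely many blockings, so one null set serves for them all. If $S$ is convex we may take $P$ to be its interior. In particular, the sampler for the example of Section 2.2 converges in almost every frame.

For densities which are l.s.c. at 0, Roberts and Smith (1994, Corollary 1) also gave a condition in terms of single-block moves between connected components. Applied to the interior of the support, that condition is necessary and sufficient in almost every frame, with no continuity assumption.

**Corollary 2.** *Suppose that $\pi(\partial S)=0$, and let $O_1,O_2,\dots$ be the components of the interior of $S$. Join $O_a$ to $O_b$ if there are $x\in O_a$ and $y\in O_b$ with $y-x\in RV_i$ for some $i$. For $\sigma$-almost every $R$, the sampler converges if and only if the resulting graph is connected.*

**Proof.** The interior $O$ of $S$ carries $\pi$, so it has support $S$. By Theorem 3, we may replace $D$ by $O$. Each $O_a$ is irreducible by Corollary 1, so an invariant subset of $O$ is, up to a null set, a union of components. Two open sets are linked exactly when they contain points $x$ and $y$ as in the statement. □

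## 6. Exceptional frames

We now show that, in the plane, Theorem 4 gives the exact size of the exceptional set. Let $e_1,\dots,e_n$ be the standard basis.

**Theorem 5.** *Let all blocks be scalar, and let $N$ be an $F_\sigma$ subset of the unit sphere with zero surface measure. There is a bounded density with support $\mathbb R^n$ whose sampler fails to converge in every frame with $Re_1,\dots,Re_n\in N$.*

*Consequently, for $n=2$ and $\Theta\subset SO(2)$, there is a fully supported density whose sampler fails to converge in every frame of $\Theta$ if and only if $\Theta$ is contained in a null $F_\sigma$ set.*

**Proof.** We may assume that $N$ is the increasing union of non-empty compact sets $N_l$. Let $(x_l)$ be dense in $\mathbb R^n$. We shall choose radii $0<r_l\le2^{-l}$ and put

$$B_l=B(x_l,r_l),\qquad Z_l=B_l+\{tu:\ t\in\mathbb R,\ u\in N_l\}.$$

As $r_l$ decreases to zero, $Z_l$ decreases to a closed null set. The radii can therefore be chosen successively so that $|Z_l\cap B_j|\le2^{-l}|B_j|$ for all $j<l$. Define

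$$A_j=B_j\setminus\bigcup_{l>j}Z_l,\qquad D=\bigcup_jA_j .$$

Then $|A_j|\ge|B_j|/2$, so $D$ has finite measure and meets every non-empty open set in positive measure. Let $\pi$ be uniform on $D$.

For $j<l$, no line with direction in $N_l$ meets both $A_j$ and $A_l$. If all the axes of $R$ lie in $N$, they lie in some $N_L$. Then $A_L$ is disjoint from, and not linked to, every other $A_j$. Thus $D$ is not irreducible.

For $n=2$, if $\Theta$ lies in a null $F_\sigma$ set $\Theta'$, take $N=\Theta'e_1\cup\Theta'e_2$. The converse is part of Theorem 4. □

Thus, even for a fully supported target in the plane, the exceptional frames can be dense and of Hausdorff dimension one.

## 7. Discussion

Two examples explain the form of the connectedness hypotheses. Write $\mathbf 1=(1,\dots,1)$, and let $x_{-i}$ be $x$ with its $i$th block deleted.

**Example 1.** Ordinary connectedness suffices in Theorem 2 only for the blockings listed in (b). For any other blocking we have $n-n(i)\ge2$ for all $i$. When $x_{-i}\ne0$, let $\alpha_i(x)$ be the angle between $x_{-i}$ and $\mathbf 1_{-i}$. Let $A$ be the component of the open set

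$$\{x\in B(0,1):\ x_{-i}\neq0\text{ and }\alpha_i(x)<\|x_{-i}\|\text{ for all }i\}$$

which contains the segment $\{t\mathbf 1:0<t<n^{-1/2}\}$, and put

$$H=\{y\in B(0,1):\ y_{-i}\ne0\text{ and }\alpha_i(y)>\|y\|\text{ for all }i\}.$$

If $x\in A$, $y\in H$ and $x_{-i}=y_{-i}$, then

$$\alpha_i(y)=\alpha_i(x)<\|x_{-i}\|\le\|y\|<\alpha_i(y),$$

which is impossible. So $A$ and $H$ are disjoint and are not linked in the standard frame.

The set $H$ is open, and $ty\in H$ whenever $y\in H$ and $0<t\le1$. Since $n-n(i)\ge2$, almost every direction $u$ has $\alpha_i(u)>0$ for all $i$, and then $tu\in H$ for small $t>0$. Hence $0\in H^*$.

The uniform density on $D=A\cup H\cup\{0\}$ is therefore carried by the path-connected set $D\subset D^*$. Its sampler fails to converge in the standard frame, although by Theorem 4 it converges in almost every frame.

**Example 2.** In Theorem 4, $S^*$ cannot be replaced by $S$. Let $K$ be the part of the closed unit ball lying in a narrow closed circular cone with vertex 0 and axis $\mathbf 1$, and let $\pi$ be uniform on the path-connected set $S=K\cup(-K)$. For every $R$ near the identity, $K\setminus\{0\}$ lies in the open positive orthant of the frame $R$. Then $K$ and $-K$ are not linked, and convergence fails on a non-empty open set of frames.

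The hypotheses of Theorems 2 and 4 are preserved by $C^1$ diffeomorphisms of $\mathbb R^n$, since these preserve null sets, supports and density points. Under the hypothesis of Theorem 4, one may therefore apply any fixed reparametrization of this kind, follow it by a single random rotation, and obtain a convergent sampler with probability one.

All these results are qualitative, and give no rate of convergence. They also rely on absolute continuity of the target. We do not know whether path-connectedness in Theorem 4 can be weakened to connectedness.

## References

L. Ambrosio, V. Caselles, S. Masnou and J.-M. Morel, Connected components of sets of finite perimeter and applications to image processing, J. Eur. Math. Soc. 3 (2001) 39–92.

P. Berti, L. Pratelli and P. Rigo, Trivial intersection of σ-fields and Gibbs sampling, Ann. Probab. 36 (2008) 2215–2234.

P. Berti, L. Pratelli and P. Rigo, Atomic intersection of σ-fields and some of its consequences, Probab. Theory Related Fields 148 (2010) 269–283.

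P. Diaconis, K. Khare and L. Saloff-Coste, Stochastic alternating projections, Illinois J. Math. 54 (2010) 963–979.

B. Efron and C. Stein, The jackknife estimate of variance, Ann. Statist. 9 (1981) 586–596.

L.C. Evans and R.F. Gariepy, Measure Theory and Fine Properties of Functions (CRC Press, Boca Raton, FL, 1992).

P. Forré, A direct route to Markov chain convergence via asymptotic equivalence with the target, arXiv:2608.03353 (2026).

C. Goffman and D. Waterman, Approximately continuous transformations, Proc. Amer. Math. Soc. 12 (1961) 116–121.

I. Halperin, The product of projection operators, Acta Sci. Math. (Szeged) 23 (1962) 96–99.

J.P. Hobert, C.P. Robert and C. Goutis, Connectedness conditions for the convergence of the Gibbs sampler, Statist. Probab. Lett. 33 (1997) 235–240.

A. Laddha and S.S. Vempala, Convergence of Gibbs sampling: coordinate hit-and-run mixes fast, Discrete Comput. Geom. 70 (2023) 406–425.

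J.M. Marstrand, Some fundamental geometrical properties of plane sets of fractional dimensions, Proc. London Math. Soc. (3) 4 (1954) 257–302.

J. Peters, On the intersection property of conditional independence and its application to causal discovery, J. Causal Inference 3 (2015) 97–108.

G.O. Roberts and A.F.M. Smith, Simple conditions for the convergence of the Gibbs sampler and Metropolis–Hastings algorithms, Stochastic Process. Appl. 49 (1994) 207–216.

W. Sierpiński, Un théorème sur les continus, Tôhoku Math. J. 13 (1918) 300–303.

J.M. Steele, An Efron–Stein inequality for nonsymmetric statistics, Ann. Statist. 14 (1986) 753–758.
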